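# Sharp Thresholds for Optimal Transport Couplings of Multinomial Hamiltonian Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

Multinomial Hamiltonian Monte Carlo (HMC) selects its next state among all points of a leapfrog trajectory. Xu et al. (2021) coupled two such chains by sharing the momentum and pairing trajectory points by optimal transport. We ask how the meeting time depends on the transport cost, and answer this for every cost $|q-q'|^p$ on $d$-dimensional Gaussians with a spread spectrum. For $p\le1$, and for the maximal coupling, the chains meet in $\Theta(\log d)$ iterations at step sizes up to $d^{-1/4}$. For $p>1$ this holds only up to $d^{-1/4}T^{-1/8}$, where $T$ is the trajectory length. Both scales are stated up to logarithmic factors. Between them, the chains stay far apart for at least $d^{c\log(\log d/\log T)}$ iterations, which is superpolynomial when $T=d^{o(1)}$. Thus the $W_2$-coupling, which minimizes the expected squared distance at every step, can turn a logarithmic meeting time into a superpolynomial one.

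## 1 Introduction

Markov chain Monte Carlo (MCMC) averages are biased at any finite run length. The bias can be removed by running two coupled chains until they meet (Jacob et al., 2020), so the cost of an unbiased estimate is governed by the meeting time. Heng and Jacob (2019) built such a coupling for Metropolis HMC, and Xu et al. (2021) did so for multinomial HMC.

The multinomial case has a design choice of its own. Once both trajectories are computed, one must decide how to pair their points. Xu et al. considered the maximal coupling, which pairs equal indices as often as possible, and the $W_2$-coupling, which minimizes the expected squared distance between the next states. In one experiment the $W_2$-coupling tolerated large step sizes less well, and they attributed this to its greediness. This leaves open how much can be lost by optimizing one step at a time, and for which costs.

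We determine this for the costs $|q-q'|^p$, $0<p<\infty$, on a class of Gaussian targets. First, $p=1$ is a sharp boundary. Every cost with $p\le1$ gives logarithmic meeting times up to nearly the usual step size $d^{-1/4}$ (Beskos et al., 2013), while every cost with $p>1$ can give superpolynomial ones. Second, for $p>1$ we locate the transition, up to logarithmic factors, at
$$d\,\varepsilon^4\sqrt T=1,$$
where $\varepsilon$ is the step size. Third, the same transition occurs when both chains select their index by inversion from a common uniform variable. Throughout, the multinomial weights are asymptotically uniform, so the failure occurs with an accurate integrator.

## 2 Background

### 2.1 Meeting times

Let $(X_n)$ and $(Y_n)$ be coupled chains with invariant law $\pi$. The *relaxed meeting time* is $\tau_\delta=\inf\{n:|X_n-Y_n|\le\delta\}$, and the *meeting time* is $\tau=\tau_0$. We take $X_0,Y_0$ to be independent draws from $\pi$. The lag of one iteration used for unbiased estimation then makes no difference.

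To obtain exact meetings, the coupled HMC kernel is replaced with probability $\alpha$ by a random-walk Metropolis kernel with maximally coupled proposals (Heng and Jacob, 2019). We study $\tau_\delta$ for the HMC kernel first, and then $\tau$ for this mixture.

### 2.2 Multinomial HMC on a Gaussian target

Let $\pi(q)\propto\exp(-\frac12\sum_j\omega_j^2q_j^2)$, with identity mass matrix, step size $\varepsilon$ and $L$ leapfrog steps. Put $T=\varepsilon L$ and $K=L+1$. The *grid* is $\varepsilon\mathbb Z\cap[-T,T]$. For a subset $I$ of the grid we write $\int_Ig=\varepsilon\sum_{t\in I}g(t)$.

A transition draws a momentum $v\sim\mathcal N(0,I_d)$. It independently draws a *window* $W$, uniform among the sets of $K$ consecutive grid points that contain $0$. It then selects a time in $W$ with probability proportional to the Boltzmann weight of the leapfrog state at that time (Betancourt, 2017).

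Define
$$\Omega_j=\tfrac2\varepsilon\arcsin\tfrac{\varepsilon\omega_j}2,\qquad \hat\omega_j=\omega_j\sqrt{1-\varepsilon^2\omega_j^2/4},\qquad a_j=\tfrac14\big(\omega_j^2/\hat\omega_j^2-1\big).$$
We use coordinates $x_j=\hat\omega_jq_j$ and the norm
$$\|x\|^2=d^{-1}\textstyle\sum_jx_j^2/\hat\omega_j^2=|q|^2/d .$$
Solving the leapfrog recursion gives, coordinatewise, the position
$$x(t)=x\cos\Omega t+v\sin\Omega t \tag{1}$$
and the momentum $-x\sin\Omega t+v\cos\Omega t$. We use (1) for real $t$ as well. With $z=x+iv$, the energy is $\frac12|z|^2+2\sum_ja_jx_j(t)^2$. Up to a term independent of $t$, this equals
$$H_x(t)=\sum_ja_j\operatorname{Re}\big(z_j^2e^{-2i\Omega_jt}\big)=\sum_ja_j\big[(x_j^2-v_j^2)\cos2\Omega_jt+2x_jv_j\sin2\Omega_jt\big]. \tag{2}$$

### 2.3 Coupled kernels

As in Xu et al. (2021), two chains at $x$ and $y$ share $v$ and $W$. Their selection laws on $W$ are $\mu(t)\propto e^{-H_x(t)}$ and $\nu(s)\propto e^{-H_y(s)}$. An *index coupling* draws $(t,s)$ from a coupling $\gamma$ of $\mu$ and $\nu$, and moves the pair to $(x(t),y(s))$. We write
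$$r=\|x-y\|,\qquad r'=\|x(t)-y(s)\|,$$
and call the step *aligned* if $t=s$.

## 3 Transport Couplings of the Indices

### 3.1 The couplings

A *$W_p$-coupling* minimizes $\mathbb E_\gamma[r'^p]$, with ties broken in any measurable way. A *maximal coupling* satisfies $\gamma(t\ne s)=\mathrm{TV}(\mu,\nu)$. The *quantile coupling* takes $t=F_\mu^{-1}(U)$ and $s=F_\nu^{-1}(U)$, where $F_\mu,F_\nu$ are the distribution functions and $U$ is uniform.

### 3.2 An illustration of the difference

This subsection is heuristic. Put
$$\sigma=\varepsilon^2\sqrt d,\qquad M=\sigma^2\sqrt T .$$
Typically $H_x$ has size $\sigma$, and $H_x-H_y$ has size $\sigma r$. A maximal coupling moves a mass of order $\sigma r$ over a distance of order one. For $p\le1$ this costs little compared with $r^p$.

For $p>1$ and small $r$, it is cheaper to slide all the mass slightly along the trajectory. The slide at time $t$ is about $T|F_\mu(t)-F_\nu(t)|$, the accumulated difference of the weights. In the expansion
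$$e^{-H_x}-e^{-H_y}=-(H_x-H_y)+\tfrac12(H_x^2-H_y^2)-\cdots$$
the first term oscillates and does not accumulate. The second contains beats between nearby frequencies and accumulates like a random walk, to size $Mr$. When $M\gg1$, the optimal plan therefore replaces a rare large separation by an almost certain expansion.

## 4 Theoretical Analysis

**Proof sketch.** The selected times depend on the momenta, so the pair of chains is not Gaussian. A union bound over recent index histories shows that it still satisfies Gaussian estimates, whatever the index coupling. Upper bounds follow by comparing the optimal plan with the maximal or the quantile coupling. For the lower bound, we show that the optimal plan for $p>1$ equals the quantile coupling once the chains are close. Its displacement is governed by a cubic polynomial in the momentum, which is rarely small. Finally, a geometric mean of coordinate variances can fall by at most a constant factor per step, so meeting requires order $\log d$ unlikely steps close together.

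Write $\lambda=\log d$.

**Assumption 1 (Spread spectrum).** There are constants $B>1$ and $c_1,C_1>0$ such that:

- all $\omega_j$ lie in $[1/T,B]$, and at most $d^{1/20}$ of them are below $1$;
- every interval $J\subset[1,B]$ with $|J|\ge d^{-1/3}$ contains between $c_1d|J|$ and $C_1d|J|$ of them.

Coordinates with $\omega_j<1$ are called *slow*, and the others form the *bulk*.

**Assumption 2 (Tuning).** We have $d^{-1/3}\le\varepsilon\le d^{-1/4}\lambda^{-15}$ and $1\le T\le d^a$. Here $a\in(0,1/20]$ is sufficiently small in terms of $p,B,c_1,C_1$.

Constants $c,C>0$ and $\rho\in(0,1)$ depend only on $p,B,c_1,C_1$ and may change between lines. The dimension is always sufficiently large.

**Theorem 4.1.** *Suppose Assumptions 1 and 2 hold, and let $M=d\varepsilon^4\sqrt T$.*

*(i) Use a maximal coupling or a $W_p$-coupling with $0<p\le1$. Then for each $D>0$ there is $C_D$ such that, with probability tending to one,*
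$$c\log d\le\tau_\delta\le C_D\log d\qquad\text{for all }\delta\in[d^{-D},d^{1/3}].$$
*If $M\le\lambda^{-17}$, the same holds for the $W_p$-couplings with $p>1$ and for the quantile coupling.*

*(ii) Use a $W_p$-coupling with $p>1$ or the quantile coupling. If $M\ge\lambda^6$, then with probability tending to one,*
$$\tau_{d^{1/3}}\ge d^{\,c\log(\log d/\log T)}.$$

**Corollary 4.1.** *For the mixture kernel with $\alpha=1/\lambda$ and random-walk standard deviation $d^{-5}$, the exact meeting time is $O_{\mathbb P}(\log d)$ in case (i). In case (ii) it satisfies the stated lower bound.*

The corollary is proved in Appendix B.5.

For an example, take $\varepsilon=d^{-1/4}\lambda^{-15}$ and $L=\lceil\lambda^{132}/\varepsilon\rceil$. Let $\omega_1=1/T$, and space the other frequencies equally in $[1,2]$. Then $T$ is the natural trajectory length, being the time scale of the slowest direction. The maximal and $W_1$-couplings need order $\log d$ iterations, while the $W_2$-coupling needs at least $d^{c\log\log d}$. The conclusion also holds without the slow direction, on a target with condition number $4$.

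### 4.1 Regular steps

Put
$$f=d^{-4/5},\qquad R=r+\sqrt f,\qquad\theta=\lambda^8\sigma .$$
Then $\sqrt f\le d^{-1/15}\varepsilon$ and $d^{-1/6}\le\theta\le\lambda^{-22}$.

For a *profile* $b\in[0,4]^d$, call $(x,y)$ *$b$-Gaussian* if the pairs $(x_j,y_j)$ are independent centered Gaussian vectors with unit variances and $\mathbb E(x_j-y_j)^2=b_j$. For fixed $t,s$ and an independent momentum, $(x(t),y(s))$ is then $b'$-Gaussian, where
$$\begin{aligned}b'&=b\cos\Omega t\cos\Omega s+2-2\cos\Omega(t-s)\\&=b\cos^2\tfrac{\Omega(t+s)}2+(4-b)\sin^2\tfrac{\Omega(t-s)}2 .\end{aligned} \tag{3}$$
For the actual chains, define $b_n$ by applying (3) with the selected times $(t_n,s_n)$, starting from $b_0\equiv2$. This is a bookkeeping process, not a conditional variance. Set
$$\beta(b)=\Big(d^{-1}\sum_j(b_j+f)\Big)^{1/2},\qquad\Lambda(b)=\prod_j(b_j+f)^{1/(2d)}\le\beta(b),$$
and write $\Lambda_n=\Lambda(b_n)$.

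**Lemma 4.1.** *There is $c_0\in(0,1/2]$ such that, for all profiles $b$ and grid times $t,s$,*
$$\Lambda(b')\ge c_0\max\{\Lambda(b),\,|t-s|\wedge1\}.$$

*Proof.* See Appendix B.1. ∎

**Condition 1 (Regularity).** The triple $(x,y,v)$ is *regular for $b$* if the following hold for all grid times $t,s$ and grid intervals $I$.

- **(R1)** $|x|,|y|,|v|\le3\sqrt d$, all their coordinates are at most $\lambda^3$ in modulus, and $\|\dot x(t)\|\ge1/2$.
- **(R2)** $c\beta(b)\le R\le C\beta(b)$, and $\|x(t)-y(s)\|\ge c(|t-s|\wedge1)$.
- **(R3)** $|H_x(t)|,|H_y(t)|\le2\theta$, and $|H_x(t)-H_y(t)|\le C\theta R$.
- **(R4)** $|\int_I(H_x^2-H_y^2)|\le C\theta^2\sqrt T\,R$, and
$$\Big|\int_I(e^{-H_x}-e^{-H_y})-\tfrac12\int_I(H_x^2-H_y^2)\Big|\le C(\theta+\theta^3\sqrt T)R .$$

Step $n+1$ is *regular* if its two initial positions and its momentum are regular for $b_n$.

**Proposition 4.1.** *The constants in Condition 1 can be fixed so that, for every index coupling, each step is regular with probability at least $1-e^{-\lambda^2}$.*

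*Proof.* See Appendix B.2. ∎

We record some consequences of regularity. By (R1), both curves and their first two derivatives are bounded by $C$ in $\|\cdot\|$, and the slow coordinates contribute at most $f$ to $r^2$. By (1), $\|x(t)-y(t)\|\le r$ and $\|\dot x(t)-\dot y(t)\|\le Cr$.

By (R3), $\mathrm{TV}(\mu,\nu)\le C\theta R$. Moreover the step is *flat*, meaning that all weights of $\mu$ and $\nu$ lie in $[1/(2K),2/K]$.

Since $1/T\le\Omega_j\le B+1$, the fraction of $t\in W$ with $\operatorname{dist}(\Omega_jt,\pi\mathbb Z)\le u$ is at most $C(u+\varepsilon)$. On any flat step, therefore,
$$\mathbb E_\mu|\cos\Omega_jt|\le\rho,\qquad\mathbb E_\mu|\cos\Omega_jt|^\chi\le C\chi^{-1/2}\quad(1\le\chi\le\lambda), \tag{4}$$
and likewise for $\nu$. It follows that, for each $p>0$,
$$\mathbb E_\mu\|x(t)-y(t)\|^p\le\rho\,r^p. \tag{5}$$
Indeed, (4) gives the case $p=2$. Jensen's inequality gives $p<2$, and the bound $\|x(t)-y(t)\|\le r$ gives $p>2$.

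For $t\in W$, let $I_t=\{u\in W:u\le t\}$ and $w_t=\#I_t/K$. Define
$$G=F_\mu-F_\nu,\qquad\varphi_t=1_{I_t}-w_t,\qquad\Psi_t=\int_W\varphi_t\,(H_x^2-H_y^2).$$

**Lemma 4.2.** *On a regular step,*
$$c|\Psi_t|-C(\theta+\theta^3\sqrt T)R\le T|G(t)|\le C(\theta+\theta^2\sqrt T)R. \tag{6}$$
*Every $(t,s)$ in the support of the quantile coupling satisfies*
$$cT|G(t)|-\varepsilon\le|t-s|\le\varepsilon+CT\max_W|G|. \tag{7}$$

*Proof.* Let $Z=\int_We^{-H_x}$, which is of order $T$, and let $\Delta_I=\int_I(e^{-H_x}-e^{-H_y})$. Then
$$ZG(t)=\Delta_{I_t}-F_\nu(t)\Delta_W .$$
By (R3), $F_\nu(t)=w_t+O(\theta)$. Hence (R4) gives $ZG(t)=\frac12\Psi_t+O((\theta+\theta^3\sqrt T)R)$ and $|\Psi_t|\le C\theta^2\sqrt TR$. This proves (6).

For a support pair, the intervals $(F_\mu(t-\varepsilon),F_\mu(t)]$ and $(F_\nu(s-\varepsilon),F_\nu(s)]$ intersect. Thus $|F_\mu(t)-F_\nu(s)|\le2/K$, and so $|G(t)|\le(2/K)(1+|t-s|/\varepsilon)$. If $s>t$, then also
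$$G(t)\ge F_\nu(s-\varepsilon)-F_\nu(t)\ge\frac{s-t-\varepsilon}{2K\varepsilon}.$$
The case $t>s$ is symmetric, and (7) follows. ∎

### 4.2 Logarithmic meeting times

**Lemma 4.3.** *In each case of Theorem 4.1(i), a regular step satisfies*
$$\mathbb E_\gamma\Phi(r')\le\rho\,\Phi(r)+\sqrt f .$$
*Here $\Phi(r)=r^p$ for $p\le1$, and $\Phi(r)=r+A\varepsilon^{1-p}r^p$ with a suitable constant $A$ for $p>1$. We take $p=1$ for a maximal coupling and $p=2$ for the quantile coupling.*

*Proof.* Let $p\le1$. By (5) and $r,r'\le C$, a maximal coupling has cost at most
$$\rho r^p+C\theta R\le(\rho+o(1))r^p+\sqrt f.$$
The optimal cost is no larger.

Let $p>1$, and put $\eta=\theta+\theta^2\sqrt T\le2/\lambda$. Under the quantile coupling, Lemma 4.2 gives
$$\mathbb E|t-s|=\int_W|G|\le C\eta R,\qquad |t-s|\le C(\varepsilon+r).$$
Therefore $\mathbb E|t-s|^p\le C\eta(r^p+\varepsilon^{p-1}R)$. Combining this with (5) and $r'\le\|x(t)-y(t)\|+C|t-s|$ yields
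$$\mathbb E\,r'^p\le\rho_1r^p+C\eta\,\varepsilon^{p-1}R \tag{8}$$
for a constant $\rho_1<1$. By optimality, (8) also holds for a $W_p$-coupling.

If $t\ne s$, then $r'\ge c\varepsilon$ by (R2). For either coupling, (5) thus gives
$$\mathbb E\,r'\le\rho r+C_2\varepsilon^{1-p}\,\mathbb E\,r'^p.$$
Choose $A$ with $(A+C_2)\rho_1<A$ and apply (8). The remaining term $C\eta R$ is at most $o(1)r+\sqrt f$. ∎

*Proof of Theorem 4.1(i).* Let $r_n$ be the value of $r$ after $n$ steps, and let $\mathcal G_n$ be the event that these steps are regular. On $\mathcal G_1$ we have $\Phi(r_0)\le d^C$. Iterating Lemma 4.3 gives
$$\mathbb E[r_n^{p\wedge1};\mathcal G_n]\le C\sqrt f\qquad\text{for }n\ge n_1:=\lceil C\lambda\rceil .$$
By (R2) and Markov's inequality, for such $n$,
$$\mathbb P(t_n\ne s_n,\ \mathcal G_n)\le C\sqrt f/\varepsilon\le Cd^{-1/15}.$$
So with probability tending to one, all steps in $(n_1,\lambda^2]$ are regular and aligned. By (5), for $n>n_1$,
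$$\mathbb E[r_n;\text{ steps }n_1+1,\dots,n\text{ are regular and aligned}]\le C\rho^{\,n-n_1}.$$
Since $|X_n-Y_n|=\sqrt d\,r_n$, Markov's inequality gives the upper bound.

For the lower bound, Lemma 4.1 and (R2) give $r_n+\sqrt f\ge c\,c_0^n$ whenever step $n+1$ is regular. Hence $\sqrt d\,r_n>d^{1/3}$ for all $n\le c\lambda$, with probability tending to one. ∎

### 4.3 Slow meeting for convex costs

Now let $p>1$ and $M\ge\lambda^6$, so that $T\ge\lambda^{12}$. For the quantile coupling, set $p=2$. Put
$$\kappa=\frac{4p}{p-1},\qquad r_*=T^{-\kappa},$$
and require $3\kappa a\le1/20$.

**Lemma 4.4.** *On a regular step with $r\le r_*$, the quantile coupling is the unique $W_p$-coupling.*

*Proof.* Cyclical monotonicity excludes long moves, and a mixed-derivative calculation excludes crossings among short ones. See Appendix B.3. ∎

Call a step *exceptional* if it is regular, $\varepsilon\le r\le r_*$, and $|t-s|<\lambda r$.

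**Lemma 4.5.** *Conditionally on the past, a step is exceptional with probability at most $C/\lambda$.*

*Proof.* We apply an anti-concentration inequality to $\Psi_t$, which is cubic in $v$. See Appendix B.4. ∎

*Proof of Theorem 4.1(ii).* Define
$$N=\min\{n:\Lambda_n<d^{-1/10}\},\qquad k=\Big\lfloor\frac{\lambda}{40\log(1/c_0)}\Big\rfloor,\qquad\chi=\frac\lambda{\log T}\in[1/a,\lambda].$$
We bound the probability of $\{N=n\}\cap\mathcal G_n$.

On this event, Lemma 4.1 gives $\Lambda_l\le c_0^{-2k}\Lambda_n\le d^{-1/20}$ for $n-2k\le l\le n$. Since $\Lambda_0>1$, we must have $n>2k$. The same lemma gives $|t_l-s_l|\le Cd^{-1/20}$ in this range. The first line of (3) then implies, for $n-k\le l\le n$,
$$\max_jb_{l,j}\le4\Pi_n+C\lambda d^{-1/10},\qquad\Pi_n=\max_j\prod_{i=n-2k+1}^{n-k}|\cos\Omega_jt_i|. \tag{9}$$

*The first $k$ steps.* By (4), successive conditioning and Markov's inequality,
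$$\mathbb P(\Pi_n>r_*^3,\ \mathcal G_n)\le d\,r_*^{-3\chi}(C\chi^{-1/2})^k=d^{1+3\kappa}(C\chi^{-1/2})^k\le\chi^{-k/8}.$$
The last inequality holds when $a$ is small enough, since $\chi\ge1/a$ and $k\ge c\lambda$.

*The last $k$ steps.* Suppose that $\Pi_n\le r_*^3$, and let $n-k\le l<n$. By (9) and (R2), $r_l^2\le Cr_*^3\le r_*^2$. Since $\Lambda_l\ge d^{-1/10}$, (R2) also gives $r_l\ge c\Lambda_l\ge\varepsilon$.

If step $l+1$ is not exceptional, Lemma 4.1 therefore gives
$$\Lambda_{l+1}\ge c_0\lambda r_l\ge c\lambda\Lambda_l .$$
An exceptional step still has $\Lambda_{l+1}\ge c_0\Lambda_l$. But $\Lambda_n<\Lambda_{n-k}$, so at least half of these $k$ steps are exceptional. By Lemma 4.5, this has probability at most $2^k(C/\lambda)^{k/2}\le\chi^{-k/8}$.

Thus $\mathbb P(N=n,\ \mathcal G_n)\le2\chi^{-k/8}$. Sum over $n\le\chi^{k/16}$ and use Proposition 4.1, noting that $\chi^{k/16}\le e^{\lambda\log\lambda}$. With probability tending to one, $N>\chi^{k/16}$ and all steps up to $\chi^{k/16}+1$ are regular. Then (R2) gives $|X_n-Y_n|\ge cd^{2/5}>d^{1/3}$ for all $n\le\chi^{k/16}$. Finally, $\chi^{k/16}\ge d^{c\log\chi}$. ∎

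## 5 Related Work

The closest work is Xu et al. (2021), who introduced these kernels and studied geometric tails of the meeting time for short trajectories. Their Lemma 4.4 passes from the maximal coupling to the $W_2$-coupling by comparing costs, and our Lemma 4.3 borrows this idea. The off-diagonal cost of a maximal coupling is linear in $r$, so that comparison yields contraction for $p\le1$ but does not suffice for $p=2$. Absorbing such a linear term is familiar from Metropolis-adjusted chains (Eberle, 2014; Bou-Rabee et al., 2020).

Bou-Rabee and Oberdörster (2024) and Gruffaz et al. (2026) analyse the mixing of no-U-turn samplers on Gaussians at step sizes near $d^{-1/4}$. In view of those results, fast meeting of the maximal coupling is to be expected. The main new conclusions here concern $p>1$: the lower bound, and the upper bound on the other side of the same threshold.

Greedy couplings were known to be suboptimal in general. O'Connor et al. (2020) give a finite-state example with a constant-factor loss in long-run cost. Kendall et al. (2022) study Markovian couplings that are optimal for concave costs. For random-walk Metropolis, O'Leary (2021) compares couplings numerically, and Papp and Sherlock (2022) obtain scalable ones by optimizing squared distance. Theorem 4.1 shows that this criterion can fail for the indices of multinomial HMC. Bou-Rabee et al. (2026) prove a limitation of all Markovian couplings for kinetic Langevin diffusions. In our setting a fast Markovian coupling exists, and the optimization discards it.

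Related comparisons arise for particle filters. Jacob et al. (2016) observed much shorter meeting times with index-coupled resampling than with systematic resampling from a common uniform. Ballesio et al. (2020) use quantile resampling to improve one-dimensional multilevel filters.

The exclusion of long moves in Lemma 4.4 is a discrete relative of the $L^\infty$ estimate of Bouchitté et al. (2007).

## 6 Conclusion

On the targets considered, power costs with $p\le1$ allow step sizes near $d^{-1/4}$. Those with $p>1$ require a step size smaller by a factor $T^{1/8}$, up to logarithms, and so require that many times more gradients per trajectory. This favours the maximal coupling or a cost with $p\le1$ when trajectories are long.

The results are asymptotic and assume Gaussian targets with stationary initial laws. The logarithmic exponents are not optimized, and we do not claim that the theorem accounts for any particular finite-dimensional experiment. The behaviour for $\lambda^{-17}<M<\lambda^6$, and a matching upper bound in the slow regime, remain open.

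## Appendix A Additional Background

### A.1 Gaussian polynomials

Let $P$ be a nonzero polynomial in standard Gaussian variables. We use the Poincaré inequality $\operatorname{Var}P\le\mathbb E|\nabla P|^2$.

If $\deg P\le2k$, hypercontractivity gives $\|P\|_{L^m}\le(m-1)^k\|P\|_{L^2}$ for $m\ge2$ (Janson, 1997, Chapter 5). Taking $m=\lambda^5$ gives
$$\mathbb P\big(|P|>e\lambda^{5k}\|P\|_{L^2}\big)\le e^{-\lambda^5}. \tag{10}$$
If $\deg P\le3$, Theorem 8 of Carbery and Wright (2001) gives, with an absolute constant,
$$\mathbb P\big(|P|\le u\|P\|_{L^2}\big)\le Cu^{1/3}\qquad(u>0). \tag{11}$$

### A.2 Frequency sums

We have $\Omega_j=\omega_j+O(\varepsilon^2)$, and $a_j$ is comparable to $\varepsilon^2\omega_j^2=\sigma\omega_j^2/\sqrt d$. For a grid interval $I$, summing a geometric series gives
$$a_j\Big|\int_Ie^{-2i\Omega_jt}\Big|\le\frac{a_j\varepsilon}{\sin\varepsilon\Omega_j}=\frac{a_j}{\hat\omega_j}\le\frac{C\sigma}{\sqrt d}. \tag{12}$$
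For any function $g$ on $I$, we also have the large sieve bound
$$\sum_ja_j^2\Big|\int_Ig(t)e^{-2i\Omega_jt}\Big|^2\le C\sigma^2\int_I|g|^2. \tag{13}$$
We recall Gallagher's (1967) argument. Let $S(\omega)=\int_Ig(t)e^{-2i\omega t}$. Cover $[0,B+1]$ by disjoint intervals $J$ of length $1/T$. Each contains at most $Cd/T$ of the $\Omega_j$, and
$$\sup_J|S|^2\le T\int_J|S|^2\,d\omega+2\int_J|SS'|\,d\omega.$$
By Parseval's identity, the integrals of $|S|^2$ and $|S'|^2$ over a period are at most $\pi\int_I|g|^2$ and $4\pi T^2\int_I|g|^2$, respectively. Summing over $J$ proves (13).

## Appendix B Technical Details

### B.1 Proof of Lemma 4.1

Let $0<|u|\le T$. Let $g(\omega)$ be either $|\cos\omega u|$ or $|\sin\omega u|/(|u|\wedge1)$. For $h\le1/2$, consider the set
$$\{\omega\in[1,B+1]:g(\omega)\le h\}.$$
It is empty if $|u|\le1/(B+1)$. Otherwise it consists of at most $C|u|$ intervals, each of length at most $Ch/|u|$.

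By Assumption 1, the fraction of all $j$ with $g(\Omega_j)\le h$ is thus at most $C(h+Td^{-1/3})$, for every $h\le1$. Integrating against $dh/h$ over $[f,1]$ gives
$$d^{-1}\sum_j\log\big(g(\Omega_j)\vee f\big)\ge-C. \tag{14}$$
For the cosine, (14) is also true at $u=0$.

Let $g_+$ be the cosine function with $u=(t+s)/2$. By (3), $b'\ge bg_+^2$. Since also $b+f\le5$,
$$b'+f\ge(b+f)(g_+\vee f)^2 .$$
If $t\ne s$, let $g_-$ be the normalized sine function with $u=(t-s)/2$. The second line of (3) is at least the product of its two squared trigonometric factors. Hence
$$b'+f\ge\big(\tfrac{|t-s|}2\wedge1\big)^2(g_+\vee f)^2(g_-\vee f)^2 .$$
Take geometric means in these two inequalities and use (14). ∎

### B.2 Proof of Proposition 4.1

**Lemma B.1.** *Let $b$ be deterministic, $(x,y)$ be $b$-Gaussian, and $v$ be an independent standard Gaussian vector. With probability at least $1-e^{-\lambda^5/2}$, Condition 1 holds with a constant factor to spare in each inequality.*

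*Proof.* Write $\beta=\beta(b)$. There are polynomially many inequalities to check, so it suffices to treat each separately. Standard Gaussian tail bounds give (R1). For its last part, note that $\Omega_j\ge\hat\omega_j$ and that $-x\sin\Omega t+v\cos\Omega t$ is standard Gaussian.

*Distances.* The bulk part of $dr^2$ is a quadratic polynomial with variance at most $Cd\beta^2$. By (10), it deviates from its mean by at most $C\lambda^5\sqrt d\,\beta=o(d\beta^2)$. The slow coordinates contribute $o(f)$ to both $r^2$ and $\beta^2$. Thus $R$ is comparable to $\beta$.

Apply the same argument to the $b'$-Gaussian pair $(x(t),y(s))$. Lemma 4.1 gives
$$\|x(t)-y(s)\|+\sqrt f\ge c\beta(b')\ge c(|t-s|\wedge1).$$
As $\sqrt f=o(\varepsilon)$, this proves (R2).

*Energies.* The summands in (2) are independent and centered. Consequently,
$$\|H_x(t)\|_{L^2}\le C\sigma,\qquad\|H_x(t)-H_y(t)\|_{L^2}\le C\sigma\beta.$$
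By (10), we obtain $|H_x|,|H_y|\le\theta$ and $|H_x-H_y|\le\theta\beta$, which gives (R3).

*Integrated energies.* Put $J_k=\int_I(H_x^k-H_y^k)$. Independence and (12) give $\|J_1\|_{L^2}\le C\sigma\beta$, so $|J_1|\le\theta\beta$ by (10).

Let $2\le k\le\lambda$. By hypercontractivity, we can choose $\zeta=C\lambda\sigma$ so that $\|H_x(t)\|_{L^{8k}}\le\zeta$ and $\|H_x(t)-H_y(t)\|_{L^{8k}}\le\zeta\beta$. We claim that
$$\|J_k\|_{L^2}\le C\lambda^{3/2}(3\zeta)^k\beta\sqrt T. \tag{15}$$

Represent the pair as
$$x_j,\,y_j=\sqrt{1-b_j/4}\;g_j\pm\tfrac12\sqrt{b_j}\;g_j',$$
with $g,g'$ independent standard Gaussian vectors. Let $z'=y+iv$ and $S=\max_j(|z_j|\vee|z'_j|\vee|g'_j|)$, so that $\|S^2\|_{L^2}\le C\lambda$. Define
$$E_j^x=a_j\int_IH_x^{k-1}(t)\,e^{-2i\Omega_jt},$$
and define $E_j^y$ likewise. From (2),
$$(\partial_{x_j}-i\partial_{v_j})\int_IH_x^k=2kz_jE_j^x .$$
Since $z_j-z'_j=\sqrt{b_j}\,g'_j$, the gradient in $(g,g',v)$ satisfies
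$$|\nabla J_k|^2\le Ck^2S^2\sum_j\Big(|E_j^x-E_j^y|^2+b_j|E_j^x|^2+b_j|E_j^y|^2\Big). \tag{16}$$

For the first term, Hölder's inequality gives $\|H_x^{k-1}-H_y^{k-1}\|_{L^4}\le k\zeta^{k-1}\beta$. By (13), its contribution to the expectation of (16) is at most
$$Ck^4\lambda\sigma^2T\zeta^{2k-2}\beta^2\le C\lambda^3\zeta^{2k}\beta^2T .$$

For the other terms, note that the law of $H_x(t)$ does not depend on $t$, by rotation invariance of each $z_j$. So (12) gives $|\mathbb EE_j^x|\le C\sigma\zeta^{k-1}/\sqrt d$. Apply the Poincaré inequality and (13) to the real and imaginary parts of $E_j^x$. This gives
$$\operatorname{Var}E_j^x\le Ca_j^2k^2\sigma^2\,\mathbb E\Big[S^2\int_IH_x^{2k-4}\Big]\le C\lambda\frac{\sigma^2}d\,T\zeta^{2k-2}.$$
Hypercontractivity gives $\|E_j^x\|_{L^4}\le C3^k\|E_j^x\|_{L^2}$, and the same bounds hold for $E_j^y$. Since $\sum_jb_j\le d\beta^2$, these terms contribute at most $C\lambda^29^k\zeta^{2k}\beta^2T$.

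Finally, $\mathbb EJ_k=0$ because $(x,v)$ and $(y,v)$ have the same law. The Poincaré inequality now proves (15).

By (10) and (15), $|J_k|\le\theta^k\beta\sqrt T$ for $2\le k\le\lambda$. For $k>\lambda$, the pointwise energy bounds give $|J_k|\le3Tk\theta^k\beta$, and hence $\sum_{k>\lambda}|J_k|/k!\le\theta\beta$. Substituting these estimates into
$$\int_I(e^{-H_x}-e^{-H_y})=\sum_{k\ge1}(-1)^kJ_k/k!$$
proves (R4). ∎

We now transfer this lemma to the actual chains, which we write as $(x_n,y_n)$ in rescaled coordinates.

*Single-chain estimates.* Under $\pi$, coordinate $x_j$ has variance $1-\varepsilon^2\omega_j^2/4$. The density of $\pi$ relative to the standard Gaussian law has squared $L^2$ norm
$$\prod_j(1-\varepsilon^4\omega_j^4/16)^{-1/2}\le C. \tag{17}$$
Each chain is stationary. By Lemma B.1 and the Cauchy–Schwarz inequality, any given step is flat and starts from positions of Euclidean norm at most $3\sqrt d$, except with probability $Ce^{-\lambda^5/4}$.

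*Forgetting.* Let $m=\lceil\lambda^3\rceil$ and $n\ge m$. By (4), successive conditioning and Markov's inequality,
$$\max_j\prod_{l=n-m+1}^n|\cos\Omega_jt_l|\le d^{-5},\qquad\max_j\prod_{l=n-m+1}^n|\cos\Omega_js_l|\le d^{-5}, \tag{18}$$
except with probability $2d^6\rho^m+Cme^{-\lambda^5/4}$.

*Union bound over histories.* Start an auxiliary pair at time $n-m$ from fresh independent standard Gaussian vectors, with profile $2$. For each deterministic sequence $h$ of $m$ pairs of grid times, evolve this pair by (1), using the actual momenta of steps $n-m+1,\dots,n$.

The result $(x^h,y^h)$ is $b^h$-Gaussian for a deterministic profile $b^h$, and it is independent of the next momentum. There are at most $d^{2m}\le e^{3\lambda^4}$ sequences. So the conclusion of Lemma B.1 holds for all of them simultaneously, except with probability $e^{3\lambda^4-\lambda^5/2}$.

Take $h$ to be the sequence actually selected. By (1), (3) and (18),
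$$|x_n-x^h|+|y_n-y^h|+\max_j|b_{n,j}-b_j^h|\le d^{-3}. \tag{19}$$
Such a perturbation changes every quantity in Condition 1 by at most $CTd^{-2}$. All its nontrivial bounds are at least $c/d$, so step $n+1$ is regular.

If $n<m$, start instead from $(x_0,y_0)$ and take the union bound over sequences of length $n$. The bound holds for a standard Gaussian initial pair, and it transfers to $\pi\otimes\pi$ by (17) and Cauchy–Schwarz. In both cases the total failure probability is below $e^{-\lambda^2}$. ∎

### B.3 Proof of Lemma 4.4

Let $\gamma$ be optimal, and put $\mathsf c(t,s)=\|x(t)-y(s)\|^p$. Comparison with a maximal coupling gives
$$\mathbb E_\gamma\mathsf c\le r^p+C\theta R\le Cr_* .$$

*No long moves.* Let $h=T^{-2/(p-1)}$. Our restriction on $a$ ensures $h\ge2\varepsilon$. Any interval of length at least $h$ within the range of $W$ has $\mu$-mass at least $ch/T$. It therefore contains the first coordinate of a support pair with cost at most
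$$Cr_*T/h=Ch^p/T\le h^p .$$

Let $(t,s)$ be a support pair with $|t-s|>h$. Divide the segment from $t$ to $s$ into $n\le T/h$ consecutive intervals with lengths in $[h,2h]$. In the $i$th interval choose such a pair $(t_i,s_i)$. Set $t_0=t$ and $s_{n+1}=s$. The speed bound and $r\le h$ give
$$\|x(t_i)-y(s_{i+1})\|\le Ch\qquad(0\le i\le n).$$
Moving a small mass from $(t,s),(t_1,s_1),\dots,(t_n,s_n)$ to the pairs $(t_i,s_{i+1})$ preserves both marginals. Optimality forces
$$\mathsf c(t,s)\le C(n+1)h^p\le C/T .$$
By (R2), every support pair thus satisfies $|t-s|\le h_0:=\max(h,CT^{-1/p})$. Note that $h_0\to0$.

*No crossings.* For real $t,s\in[-T,T]$ with $|t-s|\le h_0$, put $e=x(t)-y(s)$, $u=\dot x(t)$ and $w=\dot y(s)$. Then $1/3\le\|u\|\le C$ and $\|u-w\|\le C(h_0+r)=o(1)$. For $\eta>0$, in the inner product of $\|\cdot\|$,
$$\partial_t\partial_s(\|e\|^2+\eta)^{p/2}=-p(\|e\|^2+\eta)^{p/2-1}\Big[\langle u,w\rangle+(p-2)\frac{\langle e,u\rangle\langle e,w\rangle}{\|e\|^2+\eta}\Big].$$
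The bracket is at least $\min(1,p-1)\|u\|^2-o(1)\ge c$, uniformly in $\eta$.

Suppose $(t,s)$ and $(t',s')$ are support pairs with $t<t'$ and $s'<s$. The rectangle $[t,t']\times[s',s]$ lies in the strip just considered, and $e$ does not vanish identically on it. Integrate over the rectangle and let $\eta\downarrow0$. Fatou's lemma gives
$$\mathsf c(t,s')+\mathsf c(t',s)<\mathsf c(t,s)+\mathsf c(t',s'),$$
which contradicts optimality. The only coupling without crossing pairs is the quantile coupling. ∎

### B.4 Proof of Lemma 4.5

Condition on the past and on $W$, and write $\xi=x-y$. We may assume that $\varepsilon\le r\le r_*$ and that $x,y$ satisfy the coordinate bounds in (R1), since otherwise the step is not exceptional. Then $R\le2r$ and
$$\sum_{k\in\text{bulk}}\xi_k^2\ge cd\,r^2 .$$
Fix $t\in W$ with $w_t\in[1/\lambda,1-1/\lambda]$.

*The cubic part.* By (2), $H_x-H_y$ is affine in $v$, with linear part $2\sum_ka_k\xi_kv_k\sin2\Omega_ku$ at time $u$. The quadratic part of $H_x+H_y$ is $-2\sum_ja_jv_j^2\cos2\Omega_ju$. Thus $\Psi_t$ has degree at most three in $v$. For $j\ne k$, the coefficient of $v_j^2v_k$ is $-4a_ja_k\xi_k\Gamma_{jk}$, where
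$$\Gamma_{jk}=\int_W\varphi_t(u)\cos2\Omega_ju\,\sin2\Omega_ku .$$
This is also the coefficient of the Hermite polynomial $(v_j^2-1)v_k$. By orthogonality,
$$\|\Psi_t\|_{L^2}^2\ge32\sum_{j\ne k}a_j^2a_k^2\xi_k^2\Gamma_{jk}^2. \tag{20}$$

*Nearby frequencies.* By Assumption 1, for each bulk index $k$ there are at least $cd/T$ bulk indices $j$ with
$$\frac1{8T}\le|\Omega_k-\Omega_j|\le\frac1{2T}.$$
For such a pair, let $g(u)=\sin2(\Omega_k-\Omega_j)u$. The sum-frequency term in $\Gamma_{jk}$ consists of two bounded geometric sums, so
$$\Gamma_{jk}=\tfrac12\int_W\varphi_tg+O(1).$$
On $[-T,T]$, the function $g$ is monotone with $|g'|\ge1/(8T)$. The centres of $I_t$ and $W\setminus I_t$ are $\varepsilon K/2$ apart, so the averages of $g$ over these two sets differ by at least $1/16$. Hence
$$\Big|\int_W\varphi_tg\Big|\ge\frac{\varepsilon K\,w_t(1-w_t)}{16}\ge\frac{cT}\lambda .$$
As $T\ge\lambda^{12}$, we get $|\Gamma_{jk}|\ge cT/\lambda$. Substitution into (20) gives
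$$\|\Psi_t\|_{L^2}^2\ge c\,\frac{\sigma^4}{d^2}\cdot dr^2\cdot\frac dT\cdot\frac{T^2}{\lambda^2}=\frac{cM^2r^2}{\lambda^2}.$$
By (11),
$$\mathbb P\big(|\Psi_t|\le\lambda^{-4}Mr\big)\le C/\lambda .$$

*Conclusion.* Call $t\in W$ *bad* if $w_t\notin[1/\lambda,1-1/\lambda]$ or $|\Psi_t|\le\lambda^{-4}Mr$. The expected number of bad times is at most $CK/\lambda$. A regular step is flat, so the probability that the step is regular and selects a bad $t$ is at most $C/\lambda$.

Suppose that the step is regular and $t$ is not bad. We have
$$\theta+\theta^3\sqrt T=\theta+\lambda^{24}\sigma M\le2\lambda^{-6}M .$$
So (6) gives $T|G(t)|\ge c\lambda^{-4}Mr\ge c\lambda^2r$. By Lemma 4.4 the coupling is the quantile coupling, and (7) gives
$$|t-s|\ge c\lambda^2r-\varepsilon\ge\lambda r.$$
The step is therefore not exceptional. ∎

### B.5 Proof of Corollary 4.1

Number only the HMC steps. The schedule of kernel choices is independent of the other randomness, so both chains are stationary at the start of each such step.

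Except with probability $e^{-\lambda^3}$, a given HMC step is immediately preceded by at most $\lambda^3$ random-walk steps, each moving either chain by at most $2d^{-9/2}$. Their total effect is less than $d^{-4}$, in both $|\cdot|$ and $\|\cdot\|$. For fixed times and momenta, the maps (1) do not expand these perturbations. So (19), and with it Proposition 4.1, remain valid.

The proof of Theorem 4.1(ii) now applies unchanged. The intervening moves are too small to close a gap of $cd^{2/5}$, which proves the lower bound.

In case (i), put $u=p\wedge1$. The intervening moves replace $\Phi(r)$ by at most $(1+o(1))\Phi(r)+Cd^{-4u}$. The argument of Section 4.2 then bounds the probability that any given HMC step in $(n_1,\lambda^2]$ is irregular or unaligned by
$$C\varepsilon^{-u}(\sqrt f+d^{-4u})\le d^{-c}.$$
With probability tending to one, all these steps are regular and aligned.

The runs of HMC steps between random-walk steps have independent geometric lengths with mean $\lambda-1$. For any fixed $C'$, a run of length at least $C'\lambda$ therefore starts after step $n_1$ and ends within $O_{\mathbb P}(\lambda)$ iterations.

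Condition on the schedule and take $C'$ large. By (5), the distance at the end of the first such run is at most $d^{-7}$, with probability tending to one. The next random-walk proposals then coincide with probability $1-O(d^{-2})$. Both are accepted with probability tending to one, since they change the log density by $O(d^{-4})$. Hence $\tau=O_{\mathbb P}(\log d)$. ∎
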